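\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\Gb}{\mathcal G^{\mathrm b}}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\ant}{\mathrm{ant}}

\title{The Graph of Balanced Data:\\ A Sound and Complete Separation Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing a dataset is often pictured as deleting edges from its causal graph. Schrouff et al.\ showed that this picture can be wrong, but gave no graph to replace it. We construct that graph. For any causal DAG, with or without hidden variables, and any number of balanced blocks of variables, we give an explicit chain graph whose separations are exactly the conditional independences that balancing guarantees. When the blocks are single variables, as in class, group and joint balancing, the balanced distribution is almost surely faithful to this graph for every choice of finite state spaces, including binary ones. For arbitrary blocks, four states per variable suffice. We deduce exactly when balancing acts as an intervention and which independence regularizers remain justified afterwards. Chain graphs are needed: DAGs with hidden and selection variables cannot describe balanced data in general.
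\end{abstract}

\section{Introduction}

A standard way to keep a model from exploiting a dependence between a label $Y$ and an auxiliary factor $Z$ is to resample or reweight the training data until the two are independent \cite{kamiran,idrissi,makar,puli}. Later decisions, such as which features to keep or which regularizer to add, rest on independences read from a causal graph \cite{veitch,kaur}. That graph describes the data before balancing, whereas the model is trained on the data after it.

Schrouff et al.\ \cite{schrouff} showed that the difference matters. The balanced distribution need not factorize according to the causal graph with the undesired path removed, and a regularizer that is correct for the original data can become harmful. Their evidence consists of calculations on particular graphs. Epidemiologists meet the same obstacle in matched designs, where sampling creates independences that the causal diagram does not show \cite{mansournia,matchmaker}. Both settings lack an analogue of $d$-separation. We supply one for the following operation.

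\begin{definition}[Balanced distribution]\label{def:Q}
Let $P$ be a distribution of a set $V$ of variables. Let $S_1,\dots,S_m\subseteq V$ be disjoint nonempty \emph{blocks} with union $S$. Each block is either \emph{preserved}, with target $q_i=P(x_{S_i})$, or \emph{prescribed}, in which case it is a single variable and $q_i$ is a fixed positive distribution. The balanced distribution is
\[
Q(x_V)=P(x_{V\setminus S}\mid x_S)\prod_{i=1}^m q_i(x_{S_i}).
\]
\end{definition}

The preserved blocks $\{Y\},\{Z\}$ give the joint balancing of \cite{schrouff}. Uniform prescribed targets give class balancing, group balancing and subsampling to equal group sizes. A block $\{Z_1,Z_2\}$ balances the label against intersectional groups.

We make four contributions: (1) we construct a \emph{balanced graph} $\Gb$ from the causal graph in polynomial time; (2) we prove that separation in $\Gb$ is sound and complete for independence in $Q$; (3) we characterize when balancing cuts edges and which regularizers survive it; and (4) we show that DAGs cannot do this job, and that none of the usual kinds of graph can do it for balancing within strata.

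\section{Preliminaries}

\subsection{Causal Bayesian networks}

Let $\G$ be a DAG on a finite set $V$. We write $\pa(v)$ for the parents of $v$, $\fa(v)=\{v\}\cup\pa(v)$ for its \emph{family}, and $\an(U)$ for $U$ together with its ancestors. Each variable has a finite state space with at least two elements. The data follow
\[
P(x_V)=\prod_{v\in V}p_v(x_v\mid x_{\pa(v)}),
\]
with strictly positive \emph{kernels} $p_v$. ``For all $P$'' and ``for almost every $P$'' refer to the kernels, with Lebesgue measure. Hidden variables are ordinary vertices of $\G$, so they need no separate treatment.

\subsection{Separation in chain graphs}

A \emph{chain graph} has arrows and undirected edges. Its \emph{components} are the connected components of the undirected part, and they can be ordered so that every arrow points to a later component. The \emph{anterior set} $\ant(W)$ is the smallest superset of $W$ closed under taking parents and undirected neighbours. The \emph{moral graph} of $\ant(W)$ is obtained from the induced subgraph by joining any two parents of the same component and forgetting directions.

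For disjoint sets $A,B,C$, we say that $C$ \emph{separates} $A$ from $B$ if every path from $A$ to $B$ in the moral graph of $\ant(A\cup B\cup C)$ meets $C$ \cite{lw,frydenberg}. In a DAG this is $d$-separation. For any fixed state spaces, $d$-separation holds if and only if $A\ind_P B\mid C$ for all $P$ \cite{geiger,meek}.

\section{Can a causal diagram describe balanced data?}

Consider the causal task $Z\to X_1\to X_2\to Y$. Joint balancing gives
\[
Q(z,x_1,x_2,y)=P(y)P(z)\,\frac{P(x_1\mid z)P(x_2\mid x_1)P(y\mid x_2)}{P(y\mid z)},
\]
and hence
\begin{equation}\label{eq:three}
Y\ind_Q Z,\qquad Z\ind_Q X_2\mid X_1,Y,\qquad Y\ind_Q X_1\mid X_2,Z .
\end{equation}

\noindent\textbf{Deleting edges is unsound.} Every subgraph of the original chain implies $Y\ind Z\mid X_1,X_2$. The factor $1/P(y\mid z)$ destroys this independence.

\noindent\textbf{Adding a selection node is incomplete.} We can view $Q$ as $P$ conditioned on a new child of $Y$ and $Z$. This yields the last two statements of \eqref{eq:three}. It misses the first, which was the purpose of balancing.

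No other DAG does better (proof in Appendix~\ref{app:cons}).

\begin{proposition}\label{prop:nodag}
No DAG, even with hidden and selection variables, has as its $d$-separations among $Z,X_1,X_2,Y$ exactly the independences that hold in this $Q$ for all $P$.
\end{proposition}

The statements \eqref{eq:three} are, however, those of the chain graph $Z\to X_1-X_2\leftarrow Y$. We now show that such a graph always exists.

\section{A complete criterion for independence after balancing}

The construction starts by dividing up the ancestors of the balanced variables.

\begin{definition}[Cells]
Let $T=\an(S)$. Delete from the subgraph induced on $T$ every arrow that leaves a vertex of $S$. The connected components of what remains are the \emph{cells}. A cell $L$ has \emph{core} and \emph{rim}
\[
K_L=L\setminus S,\qquad N_L=S\cap\bigcup_{v\in L}\fa(v).
\]
It is \emph{inert} if $N_L$ is contained in one preserved block, and \emph{active} otherwise.
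\end{definition}

\begin{definition}[Balanced graph]\label{def:Gb}
The chain graph $\Gb$ is built in three steps.
\begin{enumerate}
\item For each preserved block $S_i$, take a separate copy $\G_i$ of the subgraph of $\G$ induced on $\an(S_i)$. In this copy, the vertices of $S_i$ and of the cells with $N_L\subseteq S_i$ keep their names. The others are new hidden vertices, called \emph{twins}. Add each prescribed variable as a vertex without parents.
\item Add the core of each active cell $L$. Within each family $\fa(v)$, $v\in L$, join the core vertices by undirected edges, and draw an arrow from each rim vertex to each core vertex.
\item Add the vertices of $V\setminus T$ with their incoming arrows from $\G$.
\end{enumerate}
\end{definition}

Every variable of $V$ appears exactly once, and $\Gb$ has at most $(m+1)|V|$ vertices. Building it and testing a separation take polynomial time.

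When all blocks are single variables, the twins in $\G_i$ attach to the rest of the graph through one vertex and can be omitted. The rule is then short. In each active cell, remove the arrows into the balanced variables and redraw the core as in step~2. Leave everything else alone.

\begin{theorem}\label{thm:main}
Let $\G$ be any DAG, with any blocks as in Definition~\ref{def:Q}, and let $A,B,C\subseteq V$ be disjoint.
\begin{enumerate}
\item[(i)] \emph{Soundness.} If $C$ separates $A$ from $B$ in $\Gb$, then $A\ind_Q B\mid C$ for all $P$.
\item[(ii)] \emph{Completeness.} Fix the state spaces, and suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] every block is a single variable;
\item[(b)] for each active cell $L$ with nonempty core, all variables in $K_L\cup N_L$ have at least four states.
\end{enumerate}
If $C$ does not separate $A$ from $B$ in $\Gb$, then for almost every $P$ and every value $c$, the variables $A$ and $B$ are dependent under $Q$ given $C=c$.
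\end{enumerate}
In particular, for every DAG and all blocks, an independence holds in $Q$ for all state spaces and all $P$ if and only if it is a separation in $\Gb$.
\end{theorem}

There are finitely many triples $(A,B,C)$. So under (a) or (b), for almost every $P$, the independences of $Q$ are exactly the separations of $\Gb$ among the variables of $V$.

Soundness follows from a factorization (Appendix~\ref{app:sound}). Completeness (Appendix~\ref{app:complete}) does not follow from the known completeness of chain graph separation \cite{studeny,pena}, because balanced distributions need not fill the model of $\Gb$. The same kernel $p_v$ occurs in the data, in the denominator of the weights and in the targets, and these occurrences could cancel. In inert cells they do.

To exclude any other cancellation, we treat an independence as a rational identity and extend it to complex kernels. There we can make the weight of a single rim configuration of an active cell blow up. Under (a), the residue at these poles is a sum of nonnegative terms, one of which is positive when a connecting path exists. Under (b), the poles let us replace the denominators by arbitrary functions.

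\section{What balancing does to the causal graph}

In this section all blocks are single variables. Proofs are in Appendix~\ref{app:cons}.

In $\Gb$, a confounding path $Y\leftarrow U\to Z$ becomes $Y\to U\leftarrow Z$. This looks like deletion as long as nothing observed reveals $U$. To state this in general, let $P^0$ be the interventional distribution in which each balanced variable that lies in an active cell ignores its parents and is drawn from its target.

\begin{corollary}[When balancing cuts edges]\label{cor:cut}
Let $O\supseteq S$ be the observed variables. Then $Q(x_O)=P^0(x_O)$ for all $P$ if and only if no vertex of an active core has a directed path in $\G$, possibly of length zero, that avoids $S$ and ends in $O$.
\end{corollary}

Table~\ref{tab} applies our results to the four tasks of \cite{schrouff}. The corollary also shows that the fourth example in the proof of their Proposition~5.1 does factorize according to its pruned graph, since its only active core is $\{U\}$. The proposition itself is unaffected.

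\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
\toprule
Task & Active cell in $\G$ & The same cell in $\Gb$ & $Q=P^0$ on $O$ & Covariates $\ind_Q Z$\\
\midrule
(a), (d) & $Y\leftarrow U\to Z$ & $Y\to U\leftarrow Z$ & yes & $X_Z^\perp$\\[2pt]
(b) & $X_Z^\perp\to Y\leftarrow U\to Z$ & $Y\to X_Z^\perp-U\leftarrow Z$; $Y\to U$ & no & none\\[2pt]
(c) & $U_1,U_2\to Y$; & $Y\to U_1,U_2$; $Z\to U_1,U_3$; & no & $X_Z^\perp$\\
 & $U_1,U_3\to Z$ & $U_2-U_1-U_3$ & & \\
\bottomrule
\end{tabular}
\caption{Joint balancing of the tasks in Table~1 of \cite{schrouff}, in their notation. Edges outside the active cell are unchanged. In (c), $U_2$ and $U_3$ have an observed covariate as a descendant.}\label{tab}
\end{table}

Balancing can also create a shortcut. For $X_2\leftarrow Z\to X_1\to Y$, the Bayes predictor under $P$ ignores $X_2$. The balanced graph is $X_2\leftarrow Z\to X_1\leftarrow Y$, so $Q(y\mid x_1,x_2)$ depends on $x_2$ for almost every $P$.

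\subsection{Which regularizers survive balancing}

Suppose that a predictor should be free to use a set $A$ of covariates. The graph justifies the penalty $f(X)\ind Z$ when it implies $A\ind Z$, and the penalty $f(X)\ind Z\mid Y$ when it implies $A\ind Z\mid Y$ \cite{veitch}. Theorem~\ref{thm:main} decides every such question for balanced data. For these two penalties the answer is the same.

\begin{corollary}\label{cor:reg}
Let the blocks be $\{Y\}$ and $\{Z\}$, fix any state spaces, and let $A\subseteq V\setminus\{Y,Z\}$. The following are equivalent: (i) $A\ind_Q Z$ for all $P$; (ii) $A\ind_Q Z\mid Y$ for all $P$; (iii) $Y$ $d$-separates $A$ from $Z$ in $\G$.
\end{corollary}

Thus the marginal penalty is justified after balancing exactly when the conditional one was justified before. That (iii) implies (i) and (ii) is in \cite[Appendix~B.2]{schrouff}, where the converses are anticipated in remarks without proof.

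\section{Case study: telling balancing schemes apart}

Schemes that all make $Y$ and $Z$ independent can have different graphs.

\noindent\textbf{Equal group sizes or preserved marginals.} Let $\G$ consist of $X_1\to Y\leftarrow X_2$ and $Y\to Z$. The cell $\{X_1,X_2,Y\}$ has rim $\{Y\}$. With the weights $P(y)P(z)/P(y,z)$ it is inert, and $X_1\ind X_2$ survives. With equal group sizes it is active, and $\Gb$ contains the edge $X_1-X_2$.

\noindent\textbf{Intersectional or separate attributes.} Let $\G$ be $X_1\leftarrow Z_1\leftarrow Y\to Z_2\to X_2$. Balancing $Y$ against the block $\{Z_1,Z_2\}$ isolates $Y$ and leaves a twin in its place, $Z_1\leftarrow Y'\to Z_2$. The independence $X_1\ind X_2\mid Y$ is lost. With three single-variable blocks it is kept.

\noindent\textbf{Balancing within strata.} One may instead balance $Y$ and $Z$ separately for each value of other variables $R$, with the weights $P(y\mid r)P(z\mid r)/P(y,z\mid r)$. Separation in DAGs, chain graphs and ancestral graphs satisfies \emph{composition}: a set separated from each of two sets is separated from their union. The next result therefore rules out an analogue of Theorem~\ref{thm:main} with any such graph.

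\begin{proposition}\label{prop:strata}
Let $X,Y,Z$ be roots with a common child $M$, and balance $Y$ and $Z$ within strata of $(X,M)$. Then $X\ind_Q Y$ and $X\ind_Q Z$ for all $P$, but $X\ind_Q(Y,Z)$ can fail.
\end{proposition}

\section{Related works}

\noindent\textbf{Balancing for fairness and robustness.} Makar et al.\ \cite{makar} analyse balancing in one anti-causal graph, and Puli et al.\ \cite{puli} observe that $Y$ and $Z$ can remain dependent given the covariates. Wang and Veitch \cite{wang} give an example in which resampling by label destroys an invariance. The closest work is \cite{schrouff}, which raises the question studied here and treats several small graphs.

\noindent\textbf{Graphs for selected and reweighted data.} Ancestral graphs \cite{ancestral} and the conditioning operation of \cite{zoeter} describe selection by a mechanism with its own parameters. The weights used in balancing are functions of $P$, which is why matched designs are unfaithful to their selection diagrams \cite{mansournia}. The fixing operation \cite{nested} and the reweighted graphs of \cite{chenshpitser} cover weights that realize an intervention. Corollary~\ref{cor:cut} shows when balancing is of that kind.

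\noindent\textbf{Chain graphs and proof techniques.} Lauritzen and Richardson \cite{lr} obtain chain graph models as equilibria of feedback processes. Here they arise from resampling an acyclic model. Our cells correspond to the c-components of Tian and Pearl \cite{tian} when only $S$ is observed, and our copies resemble twin networks \cite{balke}, without shared noise. Lemma~\ref{lem:nocancel} adapts the path construction of Geiger and Pearl \cite{geiger}. The passage from one counterexample to almost all distributions follows Meek \cite{meek}. The positivity argument in Appendix~\ref{app:single} is a Fortuin--Kasteleyn expansion \cite{fk}.

\section{Discussion}

Balanced data have a graph of their own, which can be drawn from the causal graph and the balancing scheme alone. Any argument that relies on conditional independence can be applied to balanced data by using $\Gb$ in place of $\G$. The arrows of $\Gb$ describe the sampling distribution and should not be read as causal effects in the population.

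\noindent\textbf{Limitations.} Our results concern strictly positive distributions on finite state spaces, with exact population weights. They describe independences among the variables of the graph, and do not say what a particular learner will extract from them. When a block contains several variables and (b) fails, the criterion is sound, but we have not proved it complete for those fixed state spaces.

\noindent\textbf{Future work.} We do not know whether condition (b) can be dropped. Balancing several overlapping margins at once is also not covered. It would be useful to bound the strength of the dependences that $\Gb$ predicts.

\begin{thebibliography}{99}\small
\bibitem{balke} A. Balke and J. Pearl. Probabilistic evaluation of counterfactual queries. \emph{AAAI}, 1994.
\bibitem{chenshpitser} J. M. Chen and I. Shpitser. Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100, 2026.
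\bibitem{zoeter} L. Chen, O. Zoeter and J. M. Mooij. Foundations of structural causal models with latent selection. arXiv:2401.06925, 2024.
\bibitem{fk} C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. \emph{Physica}, 57, 1972.
\bibitem{frydenberg} M. Frydenberg. The chain graph Markov property. \emph{Scand. J. Statist.}, 17, 1990.
\bibitem{geiger} D. Geiger and J. Pearl. On the logic of causal models. \emph{Uncertainty in Artificial Intelligence 4}, 1990.
\bibitem{idrissi} B. Y. Idrissi, M. Arjovsky, M. Pezeshki and D. Lopez-Paz. Simple data balancing achieves competitive worst-group-accuracy. \emph{CLeaR}, 2022.
\bibitem{kamiran} F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. \emph{Knowl. Inf. Syst.}, 33, 2012.
\bibitem{kaur} J. N. Kaur, E. Kiciman and A. Sharma. Modeling the data-generating process is necessary for out-of-distribution generalization. \emph{ICLR}, 2023.
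\bibitem{lr} S. L. Lauritzen and T. S. Richardson. Chain graph models and their causal interpretations. \emph{J. R. Stat. Soc. B}, 64, 2002.
\bibitem{lw} S. L. Lauritzen and N. Wermuth. Graphical models for associations between variables, some of which are qualitative and some quantitative. \emph{Ann. Statist.}, 17, 1989.
\bibitem{makar} M. Makar, B. Packer, D. Moldovan, D. Blalock, Y. Halpern and A. D'Amour. Causally motivated shortcut removal using auxiliary labels. \emph{AISTATS}, 2022.
\bibitem{mansournia} M. A. Mansournia, M. A. Hern\'an and S. Greenland. Matched designs and causal diagrams. \emph{Int. J. Epidemiol.}, 42, 2013.
\bibitem{meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem{matchmaker} The match-maker paradox. UCLA causality blog, 8 January 2012.
\bibitem{pena} J. M. Pe\~na. Faithfulness in chain graphs: the discrete case. \emph{Int. J. Approx. Reason.}, 50, 2009.
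\bibitem{puli} A. Puli, L. H. Zhang, E. K. Oermann and R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. \emph{ICLR}, 2022.
\bibitem{nested} T. S. Richardson, R. J. Evans, J. M. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. \emph{Ann. Statist.}, 51, 2023.
\bibitem{ancestral} T. S. Richardson and P. Spirtes. Ancestral graph Markov models. \emph{Ann. Statist.}, 30, 2002.
\bibitem{schrouff} J. Schrouff, A. Bellot, A. Rannen-Triki, A. Malek, I. Albuquerque, A. Gretton, A. D'Amour and S. Chiappa. Mind the graph when balancing data for fairness or robustness. \emph{NeurIPS}, 2024. arXiv:2406.17433.
\bibitem{studeny} M. Studen\'y and R. R. Bouckaert. On chain graph models for description of conditional independence structures. \emph{Ann. Statist.}, 26, 1998.
\bibitem{tian} J. Tian and J. Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.
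\bibitem{veitch} V. Veitch, A. D'Amour, S. Yadlowsky and J. Eisenstein. Counterfactual invariance to spurious correlations in text classification. \emph{NeurIPS}, 2021.
\bibitem{wang} Z. Wang and V. Veitch. The causal structure of domain invariant supervised representation learning. arXiv:2208.06987, 2022.
\end{thebibliography}

\appendix

\section{Soundness of the balanced graph}\label{app:sound}

\begin{lemma}\label{lem:cells}
Let $L$ be a cell.
\begin{enumerate}
\item[(i)] The families of $L$ lie in $K_L\cup N_L$, and the families of $T\setminus L$ do not meet $K_L$.
\item[(ii)] Each $k\in K_L$ has a directed path within $L$ to $L\cap S$, and lies in at least two families of $L$.
\item[(iii)] If $K_L\ne\emptyset$, then every family of $L$ meets $K_L$, and $K_L$ is connected under the relation of sharing a family of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
An arrow between vertices of $T$ whose tail is outside $S$ stays within a cell. This gives (i). It also gives (ii): follow a directed path from $k$ to its first vertex in $S$, and take the families of $k$ and of its successor. For (iii), the only undeleted arrows at a vertex $s\in L\cap S$ come from core vertices, and those all lie in $\fa(s)$.
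\end{proof}

Put $\varphi_L(x_{N_L})=\sum_{x_{K_L}}\prod_{v\in L}p_v$. By Lemma~\ref{lem:cells}(i), $P(x_S)=\prod_L\varphi_L$, and given $x_S$ the cores are independent with laws $\prod_{v\in L}p_v/\varphi_L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:cells}(ii), a cell with $N_L\subseteq S_i$ lies in $\an(S_i)$, so step~1 of Definition~\ref{def:Gb} is well defined. By (iii), each nonempty active core is a component of $\Gb$ with parent set $N_L$.

Define a distribution on the vertices of $\Gb$ as follows. Sample each copy $\G_i$ independently with the kernels of $P$, and each prescribed variable from its target. Then sample each active core from $\prod_{v\in L}p_v/\varphi_L$, and finally $V\setminus T$ with the kernels of $P$. Summing out the twins of $\G_i$ leaves $P(x_{S_i})$ times the conditional laws of the cores with $N_L\subseteq S_i$. So the marginal on $V$ is $Q$.

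The marginal on $\ant(A\cup B\cup C)$ is the product of the conditional laws of its components. Each kernel, target and $1/\varphi_L$ in this product is a function on a clique of the moral graph. Separation in that graph therefore implies independence.
\end{proof}

\section{Completeness of the balanced graph}\label{app:complete}

Write $W=A\cup B\cup C$ and fix a value $c$. Independence given $C=c$ says that the matrix $Q(x_A,x_B,c)$ has rank at most one. Its $2\times2$ minors are rational functions of the kernels, and a nonzero rational function vanishes on a null set. It therefore suffices to assume
\begin{equation}\label{eq:hyp}
A\ind_Q B\mid C=c\quad\text{for all }P
\end{equation}
and to deduce separation in $\Gb$.

\subsection{Reductions}

\noindent\textbf{Fewer states.} Partition each state space into classes. Let the classes follow a network on $\G$, and choose the state within each class independently. Then $Q$ is the balanced distribution of the classes, refined in the same way, with the induced targets for prescribed variables. So \eqref{eq:hyp} passes to smaller state spaces, and we may name the classes as we like.

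\begin{lemma}[Free factors]\label{lem:free}
Let $\mu_\theta$ be positive measures that depend rationally on a parameter $\theta$ in a nonempty open subset of a real affine space, and let $N$ be a set of variables. Suppose that $A\ind B\mid C=c$ under $\mu_\theta\, g(x_N)$ for every $\theta$ and every positive function $g$. Then, after possibly exchanging $A$ and $B$, we have $N\cap A=\emptyset$ and $A\ind B\cup(N\setminus C)\mid C=c$ under every $\mu_\theta$.
\end{lemma}

\begin{proof}
Fix $\theta$, and let $M_y=\mu_\theta(x_A,x_B,c,x_N=y)$. All positive combinations of the matrices $M_y$ have rank at most one, and hence so do all linear combinations. Two rank-one matrices that differ in both column space and row space have a sum of rank two. It follows that the nonzero $M_y$ all share a column space or all share a row space.

Say $M_y=\alpha(x_A)\lambda_y(x_B)$. Since $\sum_yM_y$ is positive, $\alpha$ has no zero entry. If $N$ met $A$, every $M_y$ would have a zero row, so $N\cap A=\emptyset$. The factorization of the $M_y$ is the claimed independence. Finally, each of the two alternatives is given by rational equations in $\theta$, and an open set is not a union of two proper algebraic subsets.
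\end{proof}

\begin{lemma}\label{lem:peel}
It suffices to treat the case $V=T$.
\end{lemma}

\begin{proof}
We use induction on $|V\setminus T|$. This set is closed under descendants, so if nonempty it contains a sink $v$. Deleting $v$ changes no cell. If $v\notin W$, we delete it.

If $v\in C$, then $p_v(c_v\mid\cdot)$ is, up to scale, an arbitrary positive function of $x_{\pa(v)}$. Lemma~\ref{lem:free} gives an independence in $\G-v$ in which $\pa(v)\setminus C$ has joined one side.

If $v\in A$, sum the rows of $Q(x_A,x_B,c)$. This shows that every row is proportional to the positive vector $Q(x_B,c)$, which does not involve $p_v$. Each row is linear in the function $p_v(x_v\mid\cdot)$, which ranges over an open set. Hence $Q(x_{A\setminus v},x_B,c,x_{\pa(v)}=y)$ is proportional to the same vector for every $y$. So $\pa(v)$ misses $B$, and $(A\setminus v)\cup(\pa(v)\setminus C)$ is independent of $B$ given $C=c$. The case $v\in B$ is symmetric.

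By induction, the new triple is separated in $\Gb-v$. Its anterior set is $\ant(W)\setminus v$. Restoring $v$ adds only the clique $\fa(v)$ to the moral graph, and this clique lies in the union of $C$ and one side. So $C$ separates $A$ from $B$.
\end{proof}

From now on $V=T$. Let $\cL$ be the set of active cells whose core meets $W$, and put
\[
N=\bigcup_{L\in\cL}N_L,\qquad E=W\cup N,\qquad \Phi_L=\sum_{x_{K_L\setminus W}}\prod_{v\in L}p_v .
\]
Then $\ant(W)$ consists of $E$, the cores of the cells in $\cL$, and the ancestors of $E$ within the copies $\G_i$. Moreover,
\begin{equation}\label{eq:QW}
Q(x_W)=\sum_{x_{S\setminus W}}\ \prod_i q_i(x_{S_i})\prod_{L:\,K_L\cap W\neq\emptyset}\frac{\Phi_L}{\varphi_L}.
\end{equation}
By \eqref{eq:hyp}, the minors of this expression vanish identically. So the matrix also has rank at most one for \emph{complex} arrays $p_v$ that sum to one over $x_v$, provided that the denominators are nonzero. The property survives row operations, column operations and limits.

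\subsection{Kernels that isolate one configuration of a rim}\label{app:gadget}

Let $L$ be a cell with nonempty core, and let the variables of $K_L\cup N_L$ take values in $\{0,1\}$. For $0<r<1/3$ put
\[
\beta_r(1)=r,\quad\beta_r(0)=1-r,\qquad u_r(1)=1,\quad u_r(0)=-\frac{r}{1-r}.
\]
Then $u_r$ has mean zero under $\beta_r$. For $I\subseteq L$, let $d_w(I)$ be the number of $v\in I$ with $w\in\fa(v)$, and let $d_w=d_w(L)$. Give each $s\in S$ the rate $r_s=\varepsilon$ and each $k\in K_L$ a rate $r_k$. Set
\[
e_s=u_\varepsilon(x_s),\qquad e_k=r_k^{-1/d_k}u_{r_k}(x_k).
\]
For complex numbers $\gamma_v$, the arrays
\begin{equation}\label{eq:kernels}
p_v=\beta_{r_v}(x_v)\Big(1+\gamma_v\prod_{w\in\fa(v)}e_w\Big),\qquad v\in L,
\end{equation}
sum to one over $x_v$. Write $\gamma_I=\prod_{v\in I}\gamma_v$, $\omega_I=\prod_{s\in N_L}e_s^{d_s(I)}$ and $\beta_L=\prod_{s\in L\cap S}\beta_\varepsilon(x_s)$. Expanding the product gives
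\begin{equation}\label{eq:expand}
\prod_{v\in L}p_v=\beta_L\sum_{I\subseteq L}\gamma_I\,\omega_I\prod_{k\in K_L}\beta_{r_k}(x_k)\,e_k^{d_k(I)}.
\end{equation}
Since $d_k\ge2$, for $0\le j\le d_k$ we have
\begin{equation}\label{eq:limit}
\lim_{r_k\to0}\beta_{r_k}(x_k)\,e_k^{\,j}=
\begin{cases}1&\text{if }(x_k,j)=(0,0)\text{ or }(1,d_k),\\ 0&\text{otherwise.}\end{cases}
\end{equation}
By Lemma~\ref{lem:cells}(iii), only $I=\emptyset$ and $I=L$ have $d_k(I)\in\{0,d_k\}$ for every $k\in K_L$. So as all core rates tend to zero, in any order,
\begin{equation}\label{eq:phi}
\varphi_L\to\beta_L\,(1+\gamma_L\omega_L).
\end{equation}
Note that $\omega_I=1$ if $x_s=1$ whenever $d_s(I)>0$. Otherwise $|\omega_I|\le\varepsilon/(1-\varepsilon)<1/2$.

Suppose that the cells in $\cL$ have the limit \eqref{eq:phi}, and that the balanced variables in other cells are independent with law $\beta_\varepsilon$. The limit of $P(x_S)$ is then
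\[
P^*(x_S)=\prod_s\beta_\varepsilon(x_s)\prod_{L\in\cL}(1+\gamma_L\omega_L).
\]
For every subset $U$ of a preserved block, uniformly for bounded $\gamma$,
\begin{equation}\label{eq:marg}
P^*(x_U\equiv1)=\varepsilon^{|U|}\,(1+O(\varepsilon)).
\end{equation}
Indeed, the cells in $\cL$ are active, so every nonempty product of the $\omega_L$ contains a positive power of some $e_s$ with $s\notin U$. That power has mean $O(\varepsilon)$.

\subsection{Blocks that are single variables}\label{app:single}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) under (a)]
Assume \eqref{eq:hyp}, and suppose that the moral graph of $\ant(W)$ has a path from $A$ to $B$ that avoids $C$. Take a shortest one, with ends $a$ and $b$. Its interior avoids $W$, and it contains no twin. Fixing the other variables of $A\cup B$ selects a submatrix, so we may assume $A=\{a\}$ and $B=\{b\}$. We may also assume that all variables are binary, and that $c$ is $1$ on $C\cap S$ and $0$ on $C\setminus S$. Put $H=(E\cap S)\setminus C$.

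\medskip\noindent\emph{Step 1: the shape of the path.} An inert cell $L$ has a single rim vertex $s$, and $L=\an(s)$. Suppose that $a$ or $b$ lies in the core of such a cell and that $s\notin E$. Then $s\notin\ant(W)$, so the whole path lies in $\an(W\cap L)$. Thus $a$ and $b$ are $d$-connected in $\G$ given $C\cap L$. In \eqref{eq:QW}, they occur only in the factor $\sum_{x_s}q_s\Phi_L/\varphi_L=P(x_{W\cap L})$. This contradicts the completeness of $d$-separation, which applies to any given $c$ by relabelling states. We exclude this case from now on.

Divide each cell whose core meets $W$ into \emph{pieces}. These are the classes generated by linking $v$ and $v'$ when $\fa(v)\cap\fa(v')$ contains a vertex of $K_L\setminus C$. If $a$ is a core vertex, let $J_a$ be its piece, and put
\[
\omega_a=\omega_{J_a},\qquad N_a=\{s\in S\setminus C: d_s(J_a)>0\}.
\]
If $a\in S$, put $\omega_a=x_a$ and $N_a=\{a\}$. Define $J_b,\omega_b,N_b$ in the same way. Then $N_a,N_b\subseteq H$.

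We call the case where $a$ and $b$ are core vertices with $J_a=J_b$ the \emph{diagonal case}. In any other case, the path meets $S$. Its first vertex in $S$ lies in $N_a$, and its last lies in $N_b$. Consecutive vertices in $S$ lie in a common rim $N_L$ with $L\in\cL$, because an inert cell has only one rim vertex. So, outside the diagonal case,
\begin{equation}\label{eq:chain}
N_a\text{ and }N_b\text{ intersect, or are linked by a chain of intersecting sets }N_L\setminus C,\ L\in\cL.
\end{equation}

\noindent\emph{Step 2: a limiting matrix.} In each cell whose core meets $W$, use the kernels \eqref{eq:kernels} with nonzero $\gamma_v$. In all other cells, let the variables be independent with law $\beta_\varepsilon$. Drop from \eqref{eq:QW} the common factors $q_s(1)$, $s\in C$.

First let $r_k\to0$ for the core vertices outside $C$. By \eqref{eq:limit}, a set $I$ contributes to \eqref{eq:expand} only if it is a union of pieces, and then $x_k$ indicates whether the piece of $k$ lies in $I$. So the limit of $\Phi_L$ is $\beta_L\prod_{k\in K_L\cap C}(1-r_k)$ times one factor for each piece $J$. Put
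\[
\delta_J=\gamma_J\prod_{k\in K_L\cap C}e_k^{d_k(J)}\ne0 .
\]
The factor of $J_a$ is $(\delta_{J_a}\omega_a)^{x_a}$, and similarly for $J_b$. In the diagonal case there is one such factor, multiplied by $\mathbf 1\{x_a=x_b\}$. Every other piece has the factor $1+\delta_J\omega_J$.

Remove $\delta_{J_a}$ and $\delta_{J_b}$ by scaling a row and a column. Then let $r_k\to0$ for the core vertices in $C$. Every other piece $J$ has a family that meets $K_L\cap C$. Otherwise Lemma~\ref{lem:cells}(iii) would give $J=L$ and $K_L\cap W=\emptyset$. Since $c_k=0$, it follows that $\delta_J\to0$. The denominators converge as in \eqref{eq:phi}.

Finally, let $\gamma_L\to0$ in the inert cells. If $a\in S$, add row $1$ to row $0$, and if $b\in S$, do the same for columns. Outside the diagonal case we obtain the matrix
\[
M_{jl}=\sum_{x\in\{0,1\}^H}\frac{q(x)\,\omega_a(x)^j\,\omega_b(x)^l}{\prod_{L\in\cL}(1+\gamma_L\omega_L(x))},\qquad j,l\in\{0,1\}.
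\]
Here $q(x)=\prod_{s\in H}q_s(x_s)$, and the preserved targets are marginals of $P^*$, so they are polynomials in the $\gamma_L$. The determinant vanishes:
\begin{equation}\label{eq:det}
0=\sum_{x,x'}\frac{q(x)\,q(x')\,\omega_a(x)\,[\omega_b(x)-\omega_b(x')]}{\prod_{L\in\cL}(1+\gamma_L\omega_L(x))(1+\gamma_L\omega_L(x'))}.
\end{equation}
In the diagonal case the limiting matrix is diagonal, and \eqref{eq:det} holds with the bracket replaced by $1$.

\medskip\noindent\emph{Step 3: residues.} For each $L\in\cL$, apply to \eqref{eq:det} the functional
\[
f\mapsto\frac1{2\pi i}\oint_{|\gamma_L+1|=1/2}(3+2\gamma_L)\,f\,d\gamma_L .
\]
No denominator vanishes on these circles. The functional annihilates functions that are holomorphic on the disc, and it sends $(1+\gamma_L)^{-n}$ to $n$ for $n=0,1,2$.

A pair $(x,x')$ can contribute only if, for every $L\in\cL$, one of $\omega_L(x),\omega_L(x')$ equals $1$. Therefore each $s\in H$ has $x_s=1$ or $x'_s=1$. For $s\in\{a,b\}$ this is forced by the numerator.

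Divide by $\varepsilon$ for each preserved $s\in H$, and by $q_s(1)$ for each prescribed $s\in H$. Now let $\varepsilon\to0$. For each remaining pair, \eqref{eq:marg} shows that the normalized factor $q_s(x_s)q_s(x'_s)$ converges uniformly on the circles to
\[
w_s(x_s,x'_s)=\begin{cases}\mathbf 1\{x_s\neq x'_s\}&\text{if $s$ is preserved,}\\ q_s(x_s)q_s(x'_s)/q_s(1)&\text{if $s$ is prescribed.}\end{cases}
\]
The functions $\omega_a,\omega_b,\omega_L$ converge to the indicators $\chi_a,\chi_b,\chi_L$ that $x\equiv1$ on $N_a$, $N_b$ and $N_L\setminus C$, respectively. Hence
\begin{equation}\label{eq:res}
0=\sum_{x,x'}\ \prod_{s\in H}w_s(x_s,x'_s)\cdot\chi_a(x)\,[\chi_b(x)-\chi_b(x')]\prod_{L\in\cL}\big(\chi_L(x)+\chi_L(x')\big).
\end{equation}
The discarded pairs contribute zero to this sum, so it may run over all pairs.

\medskip\noindent\emph{Step 4: positivity.} Expand \eqref{eq:res}. Each term gives a sign to each of the sets $N_a$, $N_b$ and $N_L\setminus C$: the sign is $+1$ if its indicator is evaluated at $x$, and $-1$ if at $x'$. The sign $\sigma_a$ of $N_a$ is always $+1$.

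Every $s\in H$ lies in at least one of these sets. The sum over $(x_s,x'_s)$ equals $1$ if all sets containing $s$ have the same sign. Otherwise it equals $\rho_s=w_s(1,1)\in[0,1)$. So \eqref{eq:res} reads
\[
0=\sum_{\sigma:\,\sigma_a=1}\sigma_b\prod_{s\in H}\Big(\rho_s+(1-\rho_s)\,\mathbf 1\{\text{all sets containing $s$ have the same sign}\}\Big).
\]
Expand the product over $s$. Each term is a nonnegative constant times the sum of $\sigma_b$ over the signs that satisfy certain equalities. That sum is positive if the equalities force $\sigma_b=\sigma_a$. Otherwise it is zero, by flipping all signs tied to $\sigma_b$. The term that takes the indicator at every $s$ has a positive constant, and it forces $\sigma_b=\sigma_a$ by \eqref{eq:chain}. The total is positive, a contradiction.

In the diagonal case, $N_b$ and the factor $\sigma_b$ are absent, and the total is again positive.
\end{proof}

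\subsection{Arbitrary blocks}

We first show that dependences cannot cancel between factors of a numerator. For $\Lambda\subseteq V$, let $\G_\Lambda$ retain only the arrows into $\Lambda$. Let $P_\Lambda$ use the kernels $p_v$ for $v\in\Lambda$, and make all other variables uniform roots.

\begin{lemma}\label{lem:nocancel}
Let all variables be binary, and let $U_j\subseteq A\cup B\cup C$ and $\Lambda_j\subseteq V$ for finitely many $j$. Suppose that $A\ind B\mid C=c$ under the measure $\prod_jP_{\Lambda_j}(x_{U_j})$ for all kernels. Then for every $j$, the set $C\cap U_j$ $d$-separates $A\cap U_j$ from $B\cap U_j$ in $\G_{\Lambda_j}$.
\end{lemma}

\begin{proof}
Suppose not. Choose a subgraph $\Gamma$ of $\G$ with the fewest arrows such that, for some $j$, the $j$th separation fails in $\Gamma\cap\G_{\Lambda_j}$. Call every such $j$ \emph{bad}.

Fix a bad $j$. By minimality, $\Gamma\subseteq\G_{\Lambda_j}$. Take a $d$-connecting path, and from each of its colliders a shortest directed path to $C\cap U_j$, which we call a tail. Choose the path to have the fewest colliders and, subject to that, the least total tail length. As in \cite{geiger}, the tails are pairwise disjoint and meet the path only at their starts, since rerouting through a first intersection would improve the choice. By minimality, this tree contains every arrow of $\Gamma$. Its only vertices in $U_j$ are the two ends of the path and the ends of the tails, since a further vertex of $(A\cup B)\cap U_j$ would give a smaller connecting tree.

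Code the states as $\pm1$ with $c\equiv1$. For each of the $n$ vertices with a parent in $\Gamma$, put
\[
p_v=\tfrac12\Big(1+\tfrac12\prod_{w\in\fa_\Gamma(v)}x_w\Big),
\]
and let all other kernels be uniform. Evaluate at $x_A\equiv\alpha$ and $x_B\equiv\alpha'$.

If $j$ is not bad, its factor is a function of $\alpha$ times a function of $\alpha'$. If $j$ is bad, each vertex of the tree outside $U_j$ lies in exactly two of the $n$ families, these vertices link all $n$ families, and each vertex in $U_j$ lies in exactly one. On expanding the product of the kernels and summing, only the empty term and the full term survive. So the factor is proportional to $1+2^{-n}\alpha\alpha'$. At least one $j$ is bad, so the product over $j$ has rank two, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) under (b)]
Assume \eqref{eq:hyp}. We may assume that every variable has a binary \emph{bit} $\xi_v$, and that the variables of $K_L\cup N_L$, $L\in\cL$, also have a binary \emph{flag} $x_v$. We name the states so that, in $c$, core flags are $0$ and rim flags are $1$. By passing to a submatrix, we fix the flags of $A\cup B$ in the same way.

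\medskip\noindent\emph{Step 1: poles carried by the flags.} Let the bits follow arbitrary positive kernels. In this proof, $P^\xi$, $\Phi_L^\xi$ and $\varphi_L^\xi$ refer to the network of bits. Given the bits, let the flags in each $L\in\cL$ follow \eqref{eq:kernels}, and let all other flags be independent with law $\beta_\varepsilon$.

The coefficient $\gamma_v$ may depend on the bits of $\fa(v)\cap S$ without violating the factorization along $\G$. We can therefore arrange that
\[
\gamma_L=-\prod_{s\in N_L}\big(1-\delta\,h_{L,s}(\xi_s)\big),
\]
where the $h_{L,s}$ are arbitrary positive functions and $\delta>0$ is small. The sums over a core split into a sum over bits and a sum over flags.

Let the core rates tend to zero. Some core flag of $L$ is fixed at $0$, so only $I=\emptyset$ survives in the numerator. Thus
\[
\frac{\Phi_L}{\varphi_L}\to\frac{\Phi^\xi_L}{\varphi_L^\xi}\cdot\frac1{1+\gamma_L\omega_L}.
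\]
Multiply \eqref{eq:QW} by $\delta^{|\cL|}$ and let $\delta\to0$. Then
\[
\frac{\delta}{1+\gamma_L\omega_L}\to\frac{\mathbf 1\{x_{N_L}\equiv1\}}{\ell_L(\xi_{N_L})},\qquad\text{where }\ \ell_L(\xi_{N_L})=\sum_{s\in N_L}h_{L,s}(\xi_s).
\]
In the limit $\gamma_L=-1$ does not depend on the bits. So a preserved target becomes $P^\xi(\xi_{S_i})$ times the constant $P^*(x_{S_i\cap N}\equiv1)$, which is nonzero for small $\varepsilon$ by \eqref{eq:marg}. A prescribed target either becomes a fixed positive function of a bit in $N$, or rescales rows and columns, or sums to one.

For each preserved block, let $U_i$ be the set of vertices of $E$ in $\G_i$. Summing $P^\xi(\xi_{S_i})$ and the factors of its inert cells over $S_i\setminus E$ gives $P^\xi(\xi_{U_i})$. We conclude that $A\ind B\mid C=c$ holds for the bits under the measure
\begin{equation}\label{eq:mu}
\prod_{L\in\cL}g_L(\xi_{N_L})\,\Phi_L^\xi\ \prod_{i\text{ preserved}}P^\xi(\xi_{U_i})
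\end{equation}
on $\xi_E$. Here $g_L$ is $1/\ell_L$ times a positive function that does not involve $h$.

\medskip\noindent\emph{Step 2: the factors $g_L$ are arbitrary.} Fix the kernels of the bits and a cell $L\in\cL$. Each minor is a quadratic form in the numbers $1/\ell_L(y)$, $y\in\{0,1\}^{N_L}$. The $\ell_L(y)$ are linear forms in $h$. Any two or three distinct ones are linearly independent, because no three vertices of a cube are collinear.

It follows that the functions $1/(\ell_L(y)\ell_L(y'))$, indexed by unordered pairs, are linearly independent. Indeed, multiply a linear relation by $\ell_L(y)^2$ and restrict to $\ell_L(y)=0$. This shows that the squares have coefficient zero. Then multiply by $\ell_L(y)\ell_L(y')$ and restrict to $\ell_L(y)=\ell_L(y')=0$, where no third form vanishes identically. This shows that the other coefficients are zero.

So the quadratic form is zero, and $g_L$ can be replaced by any function of $\xi_{N_L}$. We do this for one cell after another.

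\medskip\noindent\emph{Step 3: separation.} Apply Lemma~\ref{lem:free} to each $g_L$ in turn, counting the remaining factors among the parameters. We obtain a partition $E=A^*\cup B^*\cup C$ with $A\subseteq A^*$ and $B\subseteq B^*$, such that each $N_L\setminus C$, $L\in\cL$, lies in one side. Moreover, $A^*\ind B^*\mid C=c$ under \eqref{eq:mu} with all $g_L=1$, for all kernels.

The factor $\Phi^\xi_L$ is proportional to the marginal of $P^\xi_L$ on $U_L=N_L\cup(K_L\cap W)$. So Lemma~\ref{lem:nocancel} applies. It shows that no path from $A^*$ to $B^*$ avoids $C$ in the graph formed by the families of a cell $L\in\cL$, or in the moral graph of $\an(U_i)$ within $\G_i$.

The moral graph of $\ant(W)$ in $\Gb$ is the union of these graphs and the cliques $N_L$, $L\in\cL$, apart from isolated vertices. Any two of them share only vertices of $E$. A shortest path from $A^*$ to $B^*$ that avoids $C$ would have no interior vertex in $E$, so it would lie in one of them. None contains such a path. Hence $C$ separates $A$ from $B$.
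\end{proof}

\section{Proofs of the consequences}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prop:nodag}]
The $d$-separations among the observed variables of a DAG with hidden and selection variables are the $m$-separations of a maximal ancestral graph on those variables. In that graph, two vertices are adjacent exactly when no set separates them \cite{ancestral}. By Theorem~\ref{thm:main}, the adjacencies would form the path $Z,X_1,X_2,Y$. The last two statements of \eqref{eq:three} force $X_1$ and $X_2$ to be non-colliders on it. The path then connects $Y$ and $Z$ given the empty set, contradicting the first statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
The factorizations of $Q$ and $P^0$ differ only in the conditional laws of the active cores given $S$. If the path condition holds, these cores and their descendants along paths avoiding $S$ are all unobserved. Summing them out leaves the same expression in both cases.

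Conversely, suppose that $k\in K_L$, with $L$ active, has a directed path to $X\in O$ that avoids $S$. It also has a directed path through $K_L$ to some $s\in L\cap S$. Replace $k$ by the last common vertex of the two paths. After reducing to binary variables, let each vertex on the paths be a noisy copy of its predecessor, and let all other variables be independent. Then $Q(x_X\mid x_S)=P(x_X\mid x_S)$ depends on $x_s$, whereas $X$ is independent of $S$ under $P^0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Since $Q(x_A\mid y,z)=P(x_A\mid y,z)$, statements (ii) and (iii) are equivalent by the soundness and completeness of $d$-separation. Statement (ii) and $Y\ind_QZ$ give (i).

If (i) holds, then $A$ and $Z$ are separated by the empty set in $\Gb$, by Theorem~\ref{thm:main}(ii). Separation by the empty set means that the anterior sets are disjoint. The sets $\ant(Y)$ and $\ant(Z)$ are disjoint by construction. So $A\cup\{Y\}$ is separated from $Z$, and soundness gives (ii).
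\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strata}]
We have $Q=P(x,m)P(y\mid x,m)P(z\mid x,m)$. The marginals on $(X,Y)$ and $(X,Z)$ are those of $P$, which gives the two independences.

Let $X$ be uniform on $\{0,1\}$, let $Y$ and $Z$ be uniform on $\{\pm1\}$, and put
\[
P(m\mid x,y,z)=\tfrac12\big(1+\tfrac14\,xm(y+z)\big),\qquad m=\pm1 .
\]
Then $\mathbb E_P[Y\mid x,m]=\mathbb E_P[Z\mid x,m]=xm/4$. Hence $\mathbb E_Q[YZ\mid X=x]=x/16$, which depends on $x$.
\end{proof}

\end{document}
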